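\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Estimation Error: Failure of Pointwise Limits\\ in Infinite-Dimensional Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation error $W_\sigma=X-\E[X|Y_\sigma]$, where $Y_\sigma=X+\sigma Z$ and one realization of the noise $Z$ is kept as $\sigma\to0$. For nondegenerate Gaussian noise in a separable Hilbert space, we prove that $W_\sigma\to0$ almost surely for every bounded input if and only if the dimension is finite. In infinite dimensions, there is a compactly supported input, arbitrarily close to a binary one, whose conditional mean almost surely points to the wrong symbol at arbitrarily small noise levels.

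The first part of the paper is quantitative. Let $\mathsf C_n$ be the best constant, over all pairs of input distributions on $\R^n$, in the maximal inequality for the likelihood ratio along the path $\sigma\mapsto Y_\sigma$. We show that $\log n/(\log\log n)^2\lesssim\mathsf C_n\lesssim\log n$. The second part derives the pointwise statements. It also shows that Doob's posterior consistency theorem fails, for a suitable prior, in the Gaussian sequence model with a fixed noise realization.
\end{abstract}

\section{Introduction}
Consider the problem of recovering a random vector $X$ from
\begin{equation}
Y_\sigma=X+\sigma Z,\qquad\sigma>0,
\end{equation}
where $Z$ is a centered Gaussian vector independent of $X$. The error of the conditional mean and its normalized version are
\begin{equation}
W_\sigma=X-\E[X|Y_\sigma],\qquad \mathcal E_\sigma=W_\sigma/\sigma .
\end{equation}
Barletta, Dytso and Shamai \cite{BDS} proposed to study these quantities pointwise: $X$ and $Z$ are drawn once, and then $\sigma\to0$. Under conditions on the noise, they found the almost sure (a.s.) limit of $\mathcal E_\sigma$ for scalar inputs that are discrete, absolutely continuous, or a mixture of the two.

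A more basic question underlies this program. Does $W_\sigma$ tend to zero a.s., whatever the input and the dimension? There are good reasons to expect so. The observation $Y_\sigma$ converges to $X$ surely, and the conditional mean improves on it in mean square. Also, if the noise levels are coupled through a Brownian motion, then the conditional mean is a martingale and converges. That coupling leaves the law of $(X,Y_\sigma)$ unchanged for each $\sigma$.

We show that the answer is negative for \emph{every} nondegenerate Gaussian noise in an infinite-dimensional separable Hilbert space. We also determine, up to iterated logarithms, how quickly the obstruction appears as the dimension grows.

\subsection{Definitions and Notation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\gamma$ for the standard Gaussian measure. The norm of $L^2(\PP)$ is $\|\cdot\|_2$, and $O_2(t)$ is a random variable of norm at most $Ct$. A Gaussian vector is \emph{nondegenerate} if its covariance operator is injective.

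For a probability measure $\mu$ on $\R^n$, let $q_{\mu,\sigma}$ be the density of $Y_\sigma$ when $X\sim\mu$ and $Z\sim\gamma$. For a second probability measure $\nu$, define
\begin{equation}
\Lambda_\sigma=\Lambda^{\nu/\mu}_\sigma=\frac{q_{\nu,\sigma}(Y_\sigma)}{q_{\mu,\sigma}(Y_\sigma)},\qquad X\sim\mu .
\end{equation}
Thus $\Lambda_\sigma$ is the evidence in favor of the \emph{false} hypothesis $\nu$. The total variation distance between the two output laws is
\begin{equation}\label{eq:TV}
\TV_\sigma(\mu,\nu)=\E[(1-\Lambda_\sigma)^+]\ge\tfrac12\,\PP[\Lambda_\sigma<\tfrac12].
\end{equation}
It is nonincreasing in $\sigma$ by data processing. Finally, let
\begin{equation}
\mathsf C_n=\sup_{\mu,\nu}\ \sup_{\lambda>0}\ \lambda\,\PP\Big[\sup_{\sigma>0}\Lambda^{\nu/\mu}_\sigma>\lambda\Big],
\end{equation}
where $\mu,\nu$ range over the probability measures on $\R^n$. Under the Brownian coupling, the corresponding constant is $1$ by Ville's inequality.

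Some of our measures are random. In that case, $X$ is drawn from $\mu$ conditionally on the measures, $Z$ is independent of both, and $\PP$ includes all of this randomness.

We use two standard bounds \cite[Ch.~3 and 4]{CGS}. Let $\xi_i$ be independent and centered, with total variance $1$. Then the Kolmogorov distance (Berry--Esseen) and the $1$-Wasserstein distance between $\sum_i\xi_i$ and the standard normal law are both at most $C\sum_i\E|\xi_i|^3$.

\subsection{Paper Outline and Contributions}
\begin{enumerate}
\item Section~\ref{sec:max} treats standard Gaussian noise in $\R^n$:
\begin{itemize}
\item Theorem~\ref{thm:const} shows that $\mathsf C_n=(\log n)^{1+o(1)}$.
\item Proposition~\ref{prop:example} gives the examples behind the lower bound. They are built by iterating the construction in Proposition~\ref{prop:switch}.
\end{itemize}
\item Section~\ref{sec:limit} treats pointwise limits:
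\begin{itemize}
\item Theorems~\ref{thm:finite} and~\ref{thm:hilbert} show that, for nondegenerate Gaussian noise in a separable Hilbert space, $W_\sigma\to0$ a.s.\ for all bounded inputs exactly when the dimension is finite.
\item Theorem~\ref{thm:white} gives a prior on $\ell^2$ whose posterior in white noise is a.s.\ inconsistent, although $X$ is drawn from that prior.
\end{itemize}
\end{enumerate}
The two longer proofs are in the appendices.

\subsection{Related Literature}
The small-noise limit of $\E[\mathcal E_\sigma^2]$ is the MMSE dimension of Wu and Verd\'u \cite{WV}. Both \cite{WV} and its pointwise counterpart \cite{BDS} draw on Doob's relative limit theorems \cite{Doob60}. Venkat and Weissman \cite[Sec.~III]{VW} compared the Brownian and fixed-noise couplings and showed that pointwise information-estimation relations depend on the choice.

Doob's theorem \cite{Doob49} gives a.s.\ posterior consistency for prior-almost every parameter when observations accumulate and identify the parameter. Classical inconsistency examples such as \cite{DF} respect this theorem, since they concern prior-null parameters. The failure proved here has prior probability one and comes from the coupling of the noise levels. To our knowledge, it has not been observed before.

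There are two related results in analysis. Preiss \cite{Preiss} showed that the density theorem for averages over balls can fail in Hilbert space. Spector and Stockdale \cite{SS} proved an $O(\log n)$ weak-type bound for the heat maximal operator with respect to Lebesgue measure. Our upper bound has the same order, allows an arbitrary reference measure, and is taken along the ray $X+\sigma Z$.

Several ideas in the proofs are borrowed. The recursion in Section~\ref{sec:iterate} is modeled on the time-delay counterexample of Ornstein \cite{Ornstein}; see also Tao \cite{Tao}. Those works are free to design the Markov operator or the group action. Here the channel is prescribed, and the main task is to produce the mechanism through the input alone. Lemma~\ref{lem:gate} uses the truncation argument of channel resolvability \cite{HV}. Lemma~\ref{lem:base} uses the signal format of sparse superposition codes \cite{JB}, and the fact that decoding at high signal-to-noise ratio is governed by the noise energy \cite{Poltyrev}. Lemma~\ref{lem:carrier} alternates parity and repetition, as polar codes do \cite{Arikan}, and is applied through local asymptotic normality \cite{LeCam}. Lemma~\ref{lem:hit} is a second-moment hitting estimate \cite{BPP}, with a logarithm analogous to that in Mattila's projection bounds \cite{Mattila}.

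\section{On the Maximum of the Likelihood Ratio}\label{sec:max}

\subsection{Dependence on the Dimension}
\begin{theorem}\label{thm:const}
For all $n\ge1$, we have $\mathsf C_n\le C\log(n+1)$. For all $n\ge3$,
\begin{equation}
\mathsf C_n\ge c\,\frac{\log n}{(\log\log n)^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is proved in Appendix~\ref{app:upper}. Taking $\nu=\mu$ gives $\mathsf C_n\ge1$, and adding unused coordinates shows that $\mathsf C_n$ is nondecreasing. The lower bound now follows from the next proposition.
\end{IEEEproof}

\begin{prop}\label{prop:example}
For every sufficiently large integer $K$, there are $n\le\exp(CK\log^2K)$, finitely supported probability measures $\mu,\nu$ on $\R^n$, and a finite set $F\subset[1,2]$ such that
\begin{equation}
\PP\Big[\max_{\sigma\in F}\Lambda^{\nu/\mu}_\sigma<\frac K{64}\Big]\le\frac CK,\qquad \TV_2(\mu,\nu)\le\frac CK .
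\end{equation}
\end{prop}

\subsection{A Switch Operated by the Noise}
The building block has one true hypothesis and two false ones. It can be placed in a very short range of noise levels.

\begin{prop}\label{prop:switch}
There are absolute constants $\eps_0,C_*>0$ with the following property. Suppose that
\begin{itemize}
\item $0<\eps\le\eps_0$; and
\item $I\subset[1,2]$ is a closed interval of length $|I|\ge\eu^{-1/\eps}$.
\end{itemize}
Then there are
\begin{itemize}
\item closed intervals $I_0,I_1\subset I$ of length at least $\eps^{C_*}|I|$, with $\max I_1\le\min I_0$;
\item random finitely supported probability measures $\mu_*,\nu_0,\nu_1$ on $\R^n$, where $\log n\le C_*\log\frac1\eps\,\log\frac1{\eps|I|}$; and
\item an event $A$, whose probability $p\ge1/3$ depends only on $\eps$,
\end{itemize}
such that, with $\Lambda^j=\Lambda^{\nu_j/\mu_*}$,
\begin{align}
\PP\big[A\cap\{\Lambda^0_\sigma<2-\eps\text{ or }\Lambda^1_\sigma<\tfrac12\}\big]&\le\eps,&&\sigma\in I_0,\label{eq:S0}\\
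\PP\big[A^c\cap\{\Lambda^1_\sigma<2-\eps\}\big]&\le\eps,&&\sigma\in I_1,\label{eq:S1}\\
\E[\TV_{\max I}(\mu_*,\nu_j)]&\le\eps,&&j=0,1.\label{eq:S2}
\end{align}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}

As $\sigma$ decreases, it passes through $I_0$ and then through $I_1$. For nearly every outcome, one of the two false hypotheses has its weight doubled. Splitting the prior weight equally between them therefore costs almost nothing. On $A$ there is also a gain, because $\nu_1$ still carries weight while $\nu_0$ is doubled. The iteration adds up these gains.

\subsection{Iterating the Switch}\label{sec:iterate}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:example}]
Let $\eps=K^{-3}$. For large $K$, we have $\eps^{C_*K}\ge\eu^{-1/\eps}$. We prove the following claim by induction on $k\le K$. For each closed interval $I\subset[1,2]$ with $|I|\ge\eps^{C_*(K-k)}$, there are a random pair $(\mu,\nu)$, a random level $T$ in a deterministic finite subset of $I$, and $G\sim\mathrm{Bin}(k,p)$ such that
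\begin{equation}\label{eq:ind}
\PP\big[\Lambda_T<(1-\eps)^kG/8\big]\le k(k+1)\eps,\qquad \E[\TV_{\max I}(\mu,\nu)]\le k\eps .
\end{equation}
For $k=0$, take $\mu=\nu=\delta_0$ on $\R$, $T=\max I$ and $G=0$.

For $k\ge1$, apply Proposition~\ref{prop:switch} to $I$. Apply the claim with $k-1$ to $I_0$ and to $I_1$, and mark the resulting objects with one and two primes, respectively. Take the three systems to be independent, and define
\begin{equation}
\mu=\mu_*\otimes\mu'\otimes\mu'',\qquad
\nu=\tfrac12\,\nu_0\otimes\nu'\otimes\mu''+\tfrac12\,\nu_1\otimes\mu'\otimes\nu''.
\end{equation}
Then
\begin{equation}\label{eq:rec}
\Lambda_\sigma=\tfrac12\Lambda^0_\sigma\Lambda'_\sigma+\tfrac12\Lambda^1_\sigma\Lambda''_\sigma .
\end{equation}
The second bound in \eqref{eq:ind} follows from \eqref{eq:S2}, because total variation is convex, subadditive over products and monotone in $\sigma$.

Set $(T,G)=(T',G'+1)$ on $A$ and $(T,G)=(T'',G'')$ on $A^c$, so that $G\sim\mathrm{Bin}(k,p)$. Since $T'$ and $T''$ are independent of the switch, \eqref{eq:S0} and \eqref{eq:S1} hold at these random levels. Since $T'\ge\max I_1$ is independent of the third system, \eqref{eq:TV} gives $\PP[\Lambda''_{T'}<1/2]\le2(k-1)\eps$. Hence, outside an event of probability $2k\eps$, \eqref{eq:rec} yields
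\begin{equation}
\Lambda_T\ge(1-\eps)\Lambda'_{T'}+\tfrac18\ \text{ on }A,\qquad
\Lambda_T\ge(1-\eps)\Lambda''_{T''}\ \text{ on }A^c .
\end{equation}
The event $A$ is independent of both subsystems. The subsystem that it selects therefore violates its lower bound with probability at most $(k-1)k\eps$. As $2k+(k-1)k=k(k+1)$, the claim follows.

Now take $k=K$ and $I=[1,2]$, and let $F$ be the set of possible values of $T$. We have $(1-\eps)^K\ge1/2$, and $\PP[G<K/4]\le C/K$ by Chebyshev's inequality. The sum of the two quantities in the proposition thus has expectation at most $C/K$ over the random measures. Fix a realization for which this bound holds. The construction uses $2^K$ trivial coordinates and fewer than $2^K$ switches, each of dimension at most $\exp(CK\log^2K)$.
\end{IEEEproof}

\section{On $\lim_{\sigma\to0}W_\sigma$}\label{sec:limit}
Table~\ref{tab} lists the results of this section. Both negative results hold along a deterministic sequence of noise levels, so they do not depend on the versions chosen for the conditional expectations.

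\begin{table}[h]
\centering
\caption{Almost sure behavior as $\sigma\to0$ with a fixed noise realization.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Gaussian noise & Input & Conclusion\\
\hline\hline
nondegenerate, in $\R^n$ & every integrable $X$ & $W_\sigma\to0$\\
\hline
nondegenerate, in infinite-dimensional Hilbert space & some $X$ within $\delta$ of $\{-e,e\}$ & $\limsup\|W_\sigma\|\ge2-2\delta$\\
\hline
white & some $X\in\ell^2$ with all moments & the posteriors are not tight\\
\hline
\end{tabular}
\end{table}

\subsection{Finite-Dimensional Noise}
In finite dimensions, conditional expectations are defined by Bayes' formula.
\begin{theorem}\label{thm:finite}
Suppose that
\begin{itemize}
\item $Z$ is a nondegenerate centered Gaussian vector in $\R^n$; and
\item $g$ is a Borel function with $\E|g(X)|<\infty$.
\end{itemize}
Then $\E[g(X)|Y_\sigma]\to g(X)$ a.s.\ as $\sigma\to0$.
\end{theorem}
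\begin{IEEEproof}
After a linear change of variables, $Z\sim\gamma$. Let $\mu$ be the law of $X$. Fix $x\in\supp(\mu)$, $z\in\R^n$ and $r>0$. For small $\sigma$, the posterior mass outside the ball $B(x,3r)$, given $Y_\sigma=x+\sigma z$, is at most
\begin{equation}
\frac{\exp(-(3r/\sigma-|z|)^2/2)}{\mu(B(x,r))\exp(-(r/\sigma+|z|)^2/2)},
\end{equation}
which tends to zero. This proves the claim for bounded continuous $g$.

For nonzero $h\in L^1(\mu)$, we have $|\E[h(X)|Y_\sigma]|\le\|h\|_{L^1(\mu)}\Lambda_\sigma^{\nu/\mu}$, where $\nu$ is proportional to $|h|\mu$. Apply this to $h=g-g_0$, with $g_0$ bounded and continuous. For every $t>0$,
\begin{equation}
\PP\Big[\limsup_{\sigma\to0}\big|\E[g(X)|Y_\sigma]-g(X)\big|>2t\Big]\le\frac{\mathsf C_n+1}{t}\,\|g-g_0\|_{L^1(\mu)} .
\end{equation}
Since $\mathsf C_n<\infty$, the right side can be made arbitrarily small.
\end{IEEEproof}

\subsection{Infinite-Dimensional Noise}
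Dilating the measures of Proposition~\ref{prop:example} gives the following. For all $L,\alpha,t>0$, there are finitely supported $\mu,\nu$ on some $\R^n$ and a finite set $F\subset[t,2t]$ with
\begin{equation}\label{eq:block}
\PP\Big[\max_{\sigma\in F}\Lambda_\sigma^{\nu/\mu}<L\Big]\le\alpha,\qquad\TV_{2t}(\mu,\nu)\le\alpha .
\end{equation}
For fixed $L$ and $\alpha$, the supports shrink to the origin as $t\to0$.

\begin{theorem}\label{thm:hilbert}
Suppose that
\begin{itemize}
\item $\mathcal H$ is an infinite-dimensional real separable Hilbert space;
\item $Z$ is a nondegenerate centered Gaussian vector in $\mathcal H$; and
\item $0<\delta<1$.
\end{itemize}
Then there are a unit vector $e$, a pair $(U,X)$ independent of $Z$, and a deterministic sequence $\sigma_k\downarrow0$ with the following properties. The sign $U$ is uniform on $\{-1,1\}$, the input $X$ has compact support, $\|X-Ue\|\le\delta$, and
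\begin{equation}\label{eq:osc}
\liminf_{k\to\infty}\E[U|Y_{\sigma_k}]=-1,\qquad\limsup_{k\to\infty}\E[U|Y_{\sigma_k}]=1\qquad\text{a.s.}
\end{equation}
Consequently, $\limsup_k\|W_{\sigma_k}\|\ge2-2\delta$ a.s.
\end{theorem}
\begin{IEEEproof}
Write $Z=\sum_i\omega_iZ_ie_i$, where $(e_i)$ is an orthonormal basis, the $Z_i$ are independent standard normal variables, and $0<\omega_i\to0$. We construct $X=\sum_i\omega_ix_ie_i$. Observing $Y_\sigma$ is then the same as observing all the variables $x_i+\sigma Z_i$.

Let $e=e_1$ and $x_1=U/\omega_1$. The other nonzero coordinates form disjoint finite blocks, which are independent given $U$. Block $j$ has law $\mu_j$ if $U=(-1)^j$, and law $\nu_j$ otherwise. We choose these pairs recursively. At stage $j$, probabilities are conditioned on $U=(-1)^j$, and likelihood ratios are those of the opposite sign against this one.

The likelihood ratio from the first coordinate and the blocks before $j$ is positive and continuous in $\sigma$. Hence, for some $c_j>0$, it is at least $c_j$ throughout $[4^{-j},2\cdot4^{-j}]$ with probability at least $1-4^{-j}$. Choose $\mu_j,\nu_j,F_j$ from \eqref{eq:block} with $L=j/c_j$ and $\alpha=t=4^{-j}$. Place the block on unused coordinates whose $\omega_i$ are so small that its contribution to $X$ has norm at most $\delta2^{-j}$. Then $\|X-Ue\|\le\delta$. The support of $X$ is compact, since $X$ is a uniformly convergent series of finitely valued terms.

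Let $T_j\in F_j$ maximize the likelihood ratio of block $j$. For each $\sigma\in F_j$, the two joint output laws of all the later blocks are within total variation distance $\sum_{i>j}4^{-i}\le4^{-j}$. Take their likelihood ratio to be the density of the absolutely continuous part. As in \eqref{eq:TV}, it is below $1/2$ with probability at most $2\cdot4^{-j}$. By conditional independence, the same is true at $\sigma=T_j$.

Multiply the three likelihood ratios. With probability at least $1-4^{1-j}$, the posterior odds of the wrong sign at level $T_j$ are at least $j/2$. Enumerate $\bigcup_jF_j$ as $\sigma_k\downarrow0$. Apply the Borel--Cantelli lemma to even $j$ on $\{U=1\}$ and to odd $j$ on $\{U=-1\}$. This gives
\begin{equation}
\liminf_{k\to\infty}U\,\E[U|Y_{\sigma_k}]=-1\qquad\text{a.s.}
\end{equation}
On the other hand, estimating $U$ from the first coordinate shows that $\|\E[U|Y_\sigma]-U\|_2\le\sigma\omega_1$. So a subsequence converges to $U$ a.s., and \eqref{eq:osc} follows. Finally, $W_\sigma$ is within $2\delta$ of $(U-\E[U|Y_\sigma])e$.
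\end{IEEEproof}

\begin{corollary}
Let $Z$ be a nondegenerate centered Gaussian vector in a real separable Hilbert space $\mathcal H$. Then $W_\sigma\to0$ a.s.\ for every bounded input if and only if $\dim\mathcal H<\infty$.
\end{corollary}

\begin{remark}
In Theorem~\ref{thm:hilbert}, $\mathcal E_\sigma$ is a.s.\ unbounded, although $\E\|\mathcal E_\sigma\|^2\le\E\|Z\|^2$. The two conditional laws of $X$ given $U$ have disjoint compact supports, and an estimator that is told $U$ has error at most $2\delta$. Taking $\delta<1/2$ shows that the decomposition for mutually singular components in \cite[Thm.~5]{BDS} does not extend to infinite dimensions.
\end{remark}

\subsection{White Noise}
The next result uses an input of finite energy relative to the noise.
\begin{theorem}\label{thm:white}
Let $Y_\sigma=(X_i+\sigma Z_i)_{i\ge1}$, where the $Z_i$ are independent standard normal variables. There are an input $X\in\ell^2$, with all moments of $\|X\|$ finite, and a deterministic sequence $\sigma_k\downarrow0$ such that, a.s.,
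\begin{equation}
\liminf_{k\to\infty}\PP\big[\|X\|\le r\,\big|\,Y_{\sigma_k}\big]=0\qquad\text{for every }r<\infty .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $\mu_j,\nu_j,F_j$ from \eqref{eq:block} with $L=j2^{j+1}$ and $\alpha=2^{-j}$. Choose $t\le2^{-j}$ so small that both supports lie in the ball of radius $2^{-j}$.

Let $X$ consist of independent blocks, and let $U_j\sim\mathrm{Bernoulli}(2^{-j})$ be independent. If $U_j=0$, block $j$ is $(x,0)$ with $x\sim\mu_j$. If $U_j=1$, it is $(x,je_J)$, where $x\sim\nu_j$ and $e_J$ is an independent, uniformly chosen basis vector of $\R^{m_j}$. Then $\|X\|\le1+\sum_jjU_j$, which has all moments.

Given $U_j=0$, the second part of the block contributes the likelihood ratio
\begin{equation}
\frac1{m_j}\sum_{i=1}^{m_j}\exp\Big(\frac{jZ_{j,i}}\sigma-\frac{j^2}{2\sigma^2}\Big),
\end{equation}
where the $Z_{j,i}$ are its noise coordinates. By the law of large numbers, we can choose $m_j$ so that this exceeds $1/2$ on all of $F_j$ with probability at least $1-2^{-j}$. Thus, with probability at least $1-3\cdot2^{-j}$, the posterior odds of $U_j=1$ are at least $j$ at some level in $F_j$. Since $U_j=1$ implies $\|X\|\ge j$, the claim follows from the Borel--Cantelli lemma, with $(\sigma_k)$ enumerating $\bigcup_jF_j$.
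\end{IEEEproof}

This posterior does concentrate at $X$ in probability. Indeed, the expected squared distance between $X$ and a posterior sample is $2\E\|W_\sigma\|^2\le2\sum_i\min\{\sigma^2,\E X_i^2\}$, which tends to zero.

\section{Conclusion}
With a fixed realization of nondegenerate Gaussian noise, the conditional mean is a.s.\ consistent for all bounded inputs only in finite dimensions. The constant in the underlying maximal inequality grows like $(\log n)^{1+o(1)}$.

Two questions remain open. The first is to remove the factor $(\log\log n)^2$ between the bounds of Theorem~\ref{thm:const}. The second concerns white noise. Theorem~\ref{thm:white} shows that the posterior distribution can diverge there, but it does not decide whether the posterior mean can diverge when $\E\|X\|^2<\infty$.

\appendices
\section{Proof of Proposition~\ref{prop:switch}}\label{app:switch}
We first build a switch whose two noise levels are far apart. We then simulate a Gaussian channel that passes through both levels while $\sigma$ stays in $I$.

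\subsection{A Random Code at Its Decoding Threshold}
\begin{lem}\label{lem:gate}
Let $(S,O,\chi)$ be a random triple. Assume that $\chi+1$ is the square of a standard normal variable and that the information density $\iota=\log\frac{\dd P_{SO}}{\dd(P_S\otimes P_O)}$ exists and is finite. Suppose that, for some $b\ne0$, $0<\eta<1$ and an integer $d$,
\begin{itemize}
\item $\iota(S;O)=\E\iota+b\chi+O_2(|b|\eta)$ and $\E[\chi|O]=O_2(\eta)$; and
\item $d\ge\eta^{-2}$ and $|b|\sqrt d\ge\eta^{-2}$.
\end{itemize}
Let $(S^1_k,O_k,\chi_k)_{k\le d}$ be independent copies of the triple, and let $M=\lceil\eu^{d\E\iota}\rceil$. For $2\le j\le M$ and $k\le d$, let $S^j_k\sim P_S$ be independent of everything else. Define
\begin{equation}
\xi=\frac1{\sqrt{2d}}\sum_k\chi_k,\qquad i_j=\sum_k\iota(S^j_k;O_k),\qquad\Gamma=\frac1M\sum_{j=1}^M\eu^{i_j}.
\end{equation}
Then $\PP[\,b\xi\le0,\ \Gamma>\frac12+\eta^{1/4}\,]\le C\eta^{1/4}$.
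\end{lem}
\begin{IEEEproof}
We may assume that $\eta$ is small. Put $\bar\imath=d\E\iota\ge0$, $a=|b|\sqrt{2d}$ and $t=a\sqrt\eta\ge1/\eta$. Let $G=\{i_1<\bar\imath-t\}$. By independence,
\begin{equation}
(i_1-\bar\imath)/a=\operatorname{sgn}(b)\,\xi+O_2(\eta).
\end{equation}
The error term exceeds $\sqrt\eta$ in modulus with probability at most $C\eta$. Also, $\PP[|\xi|\le2\sqrt\eta]\le C\sqrt\eta$ by Berry--Esseen. Therefore
\begin{equation}\label{eq:band}
\PP[|i_1-\bar\imath|\le t]+\PP[G\,\triangle\,\{b\xi\le0\}]\le C\sqrt\eta .
\end{equation}

Given $\mathbf O=(O_k)$, the $\chi_k$ are independent, and $\E[\xi|\mathbf O]=O_2(\eta)$. The conditional variance of $\xi$ is an average of $d$ i.i.d.\ variables with mean $1-O(\eta^2)$ and bounded variance. It is therefore at least $1/2$ outside an event of probability $C/d$. Applying Berry--Esseen conditionally gives $\E|\PP[b\xi\le0|\mathbf O]-\frac12|\le C\eta$. Together with \eqref{eq:band}, this shows that
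\begin{equation}\label{eq:half}
\E\big|\PP[G|\mathbf O]-\tfrac12\big|\le C\sqrt\eta .
\end{equation}

On $G$, the term $j=1$ contributes at most $\eu^{-t}$ to $\Gamma$. For $j\ge2$ and $f\ge0$, a change of measure gives $\E[\eu^{i_j}f(i_j)|\mathbf O]=\E[f(i_1)|\mathbf O]$. We use this to treat the other terms in three groups:
\begin{itemize}
\item A term with $i_j>\bar\imath+t$ exists with probability at most $M\eu^{-\bar\imath-t}\le2\eu^{-t}$.
\item The terms with $|i_j-\bar\imath|\le t$ have expected total contribution at most $C\sqrt\eta$, by \eqref{eq:band}.
\item Given $\mathbf O$, the contribution of the terms with $i_j<\bar\imath-t$ has mean at most $\PP[G|\mathbf O]$ and variance at most $\eu^{\bar\imath-t}/M\le\eu^{-t}$.
\end{itemize}
The claim follows from \eqref{eq:band}, \eqref{eq:half} and Markov's inequality.
\end{IEEEproof}

\subsection{A Switch with Widely Separated Noise Levels}
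We use a sparse signal with two random codebooks, one for its support and one for its values. When the signal is weak, extra noise energy on the support \emph{helps} to reveal the support. When the signal is strong, the same extra energy \emph{prevents} the values from being decoded. The two decoding failures are therefore nearly complementary events.

\begin{lem}\label{lem:base}
Let $\eta$ be small and $H=\eta^{-12}$. There are $D\le C\eta^{-11}$, random probability measures $\bar\mu,\bar\nu_0,\bar\nu_1$ on $[-1,1]^D$, and an event $A$ determined by $(X,Z)$, with $\PP[A]\ge1/3$, such that the following holds. Write $\lambda^j_s=\Lambda^{\bar\nu_j/\bar\mu}_{1/s}$. Outside an event of probability $C\eta^{1/4}$,
\begin{equation}
\lambda^1_\eta\ge1-\eta,\qquad
\lambda^0_\eta\ge2-C\eta^{1/4}\ \text{ on }A,\qquad
\lambda^1_H\ge2-C\eta^{1/4}\ \text{ on }A^c .
\end{equation}
\end{lem}
\begin{IEEEproof}
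Let $m=\lceil\eta^{-2}\rceil$, $d=\lceil\eta^{-9}\rceil$ and $D=dm$. The signal has $d$ letters of the form $Ve_J\in\R^m$. We start with one letter, where $J$ is uniform on $\{1,\dots,m\}$, $V$ is uniform on $[-1,1]$, and the two are independent. Put $\chi=Z_J^2-1$.

\emph{Step 1: the weak channel.} Take $S=J$ and $O=\eta Ve_J+Z$. Then
\begin{equation}
\iota=\log\ell(O_J)-\log\bar\ell,\qquad
\ell(y)=\E\big[\cosh(\eta Vy)\eu^{-\eta^2V^2/2}\big],\qquad
\bar\ell=\frac1m\sum_{u=1}^m\ell(O_u).
\end{equation}
Uniformly in $y$,
\begin{equation}
\ell(y)\ge\eu^{-1/2},\qquad|\ell(y)-1|\le\eta^2\eu^{|y|},\qquad
\log\ell(y)=\tfrac{\eta^2}6(y^2-1)+O(\eta^4(1+y^4)).
\end{equation}
The last formula is Taylor's theorem when $\eta|y|\le1$, and it follows from $|\log\ell(y)|\le\eta|y|+1$ otherwise.

Given $J$, the variables $\ell(O_u)$ are independent, and those with $u\ne J$ have mean one. So $\log\bar\ell=O_2(\eta^2/\sqrt m)$. Since $O_J^2-1=\chi+O_2(\eta)$, we get $\iota=\eta^2\chi/6+O_2(\eta^3)$. In the same way,
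\begin{equation}
\E[\chi|O]=\frac1{m\bar\ell}\sum_u\ell(O_u)(O_u^2-1)+O_2(\eta)=O_2(m^{-1/2}+\eta).
\end{equation}
Lemma~\ref{lem:gate} thus applies with $b=\eta^2/6>0$. Denote its $M$ and $\Gamma$ by $M_0$ and $\Gamma_0$.

\emph{Step 2: the strong channel.} Take $S=V$ and $O=HV+Z_J$. The density of $O$ is $f/(2H)$, where $f(y)=\Phi(y+H)-\Phi(y-H)$. Hence
\begin{equation}
\iota=\log\frac{2H}{\sqrt{2\pi\eu}}-\frac\chi2-\log f(O),\qquad\E[\chi|O]=\frac{f''(O)}{f(O)} .
\end{equation}
The function $f$ is even. For $y\ge0$ and $t=y-H$,
\begin{equation}
\tfrac12\Phi(-t)\le f(y)\le\Phi(-t),\qquad1-f(y)\le2\Phi(t),\qquad|f''(y)|\le C(1+|t|)\phi(t).
\end{equation}
So $\int f\log^2f$ and $\int(f'')^2/f$ are bounded uniformly in $H$. It follows that $\log f(O)$ and $\E[\chi|O]$ are $O_2(H^{-1/2})$. Lemma~\ref{lem:gate} applies with $b=-1/2<0$. Denote its $M$ and $\Gamma$ by $M_1$ and $\Gamma_1$, and note that $M_1\ge\eu^{2d}$.

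\emph{Step 3: the measures.} Draw $M_0$ uniform words from $\{1,\dots,m\}^d$ and $M_1$ uniform words from $[-1,1]^d$, all independently. Given these codebooks, each of the three measures is the law of $(V_ke_{J_k})_{k\le d}$ for independent words $\mathbf J$ and $\mathbf V$:
\begin{itemize}
\item under $\bar\mu$, both words are drawn uniformly from their codebooks;
\item under $\bar\nu_1$, $\mathbf J$ is drawn from its codebook and $\mathbf V$ is uniform on $[-1,1]^d$;
\item under $\bar\nu_0$, $\mathbf J$ is uniform on $\{1,\dots,m\}^d$ and $\mathbf V$ is uniform on $[-1,1]^d$.
\end{itemize}
By exchangeability, we may assume that $X$ uses the first word of each codebook. Let
\begin{equation}
A=\Big\{\sum_{k\le d}(Z_{k,J_k}^2-1)\le0\Big\}.
\end{equation}
This is the event $\{\xi\le0\}$ in both applications of Lemma~\ref{lem:gate}. For small $\eta$, its probability is at least $1/3$.

\emph{Step 4: the observation $\eta X+Z$.} For $v\in[-1,1]^d$, the density $\exp(\eta v\cdot y-\eta^2|v|^2/2)$ has squared $L^2(\gamma)$ norm at most $\eu^d$. Its average over the second codebook is therefore at expected $L^1(\gamma)$ distance at most $(\eu^d/M_1)^{1/2}\le\eu^{-d/2}$ from its average over the cube. Mixing over $\mathbf J$ gives $\E|\lambda^1_\eta-1|\le\eu^{-d/2}$, which proves the first bound. The second follows from $\lambda^0_\eta=\lambda^1_\eta/\Gamma_0$ and Lemma~\ref{lem:gate}.

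\emph{Step 5: the observation $HX+Z$.} Let $\Pi$ be the posterior probability, under $\bar\mu$, of the true word $\mathbf J$. Keeping only this word in the numerator gives $\lambda^1_H\ge\Pi/\Gamma_1$.

Estimate each $J_k$ by the coordinate of largest modulus in letter $k$. An error requires $H|V_k|\le2\max_u|Z_{k,u}|$ for some $k$, which has probability at most $2dm/H\le C\eta$. A posterior sample of $\mathbf J$ differs from this estimate with the same probability as $\mathbf J$ does. Hence $\E[1-\Pi]\le C\eta$. Markov's inequality and Lemma~\ref{lem:gate} give the third bound.
\end{IEEEproof}

\subsection{Accelerating the Channel}
Let $P_+,P_-$ be finitely supported laws on $\R^n$. Let $B$ be a uniform sign and $X\sim P_B$. Put $\psi_\sigma=\E[B|Y_\sigma]$ and $\varphi_\sigma=B\psi_\sigma$. The likelihood of the sign $b$ is proportional to $1+b\psi_\sigma$.

\begin{definition}
The pair $(P_+,P_-)$ is a \emph{carrier} if the process $(\varphi_\sigma)_\sigma$ is independent of $B$. With a dot denoting $-\partial/\partial\sigma$, its \emph{strength}, \emph{speed} and \emph{defect} are
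\begin{equation}
a=\E[\varphi^2]=\E[\varphi],\qquad
\kappa=\frac{\E[\varphi\dot\varphi]}a=\frac{\dot a}{2a},\qquad
\Delta=\frac{\|\dot\varphi-\kappa\varphi\|_2}{\kappa\|\varphi\|_2}.
\end{equation}
\end{definition}
Our carriers will have $a,\kappa>0$. Differentiation under the expectation is justified because the supports are finite. A small defect means that $\varphi_\sigma$ changes its size in $L^2$ much faster than its direction. Since $\kappa\varphi$ is the orthogonal projection of $\dot\varphi$ onto $\varphi$, for $\kappa_0>0$ and $0\le u<1$,
\begin{equation}\label{eq:proj}
\|\dot\varphi-\kappa_0\varphi\|_2\le u\kappa_0\|\varphi\|_2
\quad\Longrightarrow\quad
\Big|\frac\kappa{\kappa_0}-1\Big|\le u,\quad\Delta\le\frac u{1-u}.
\end{equation}

\begin{lem}\label{lem:carrier}
Let $\rho$ be small, let $0\le j\le1/\rho$ be an integer, and let $\sigma_*\in[1,2]$. There is a carrier of dimension at most $\rho^{-5j}$ such that $\rho^2/2\le a(\sigma_*)\le2\rho^2$ and
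\begin{equation}
c2^j\le\kappa\le C2^j,\qquad\Delta\le C\rho\qquad\text{on }[\sigma_*,2].
\end{equation}
\end{lem}
\begin{IEEEproof}
For $j=0$, take $X=\rho\sigma_*B$. With $h=\rho\sigma_*/\sigma$, we have $\varphi=\tanh(h^2+hBZ)$. Both $\varphi$ and $\sigma\dot\varphi$ equal $hBZ+O_2(h^2)$. So \eqref{eq:proj} applies with $\kappa_0=1/\sigma$ and $u=C\rho$.

Now suppose that a carrier has the stated strength and has $\Delta\le1$ on $[\sigma_*,2]$. Let $N=\lfloor a(\sigma_*)^{-2}\rfloor$. To send $B$, draw independent signs $\epsilon_i$ of mean $\rho$ and independent uniform signs $B_{i1}$, for $i\le N$. Set $B_{i2}=B\epsilon_iB_{i1}$, and send the $2N$ signs $B_{i1},B_{i2}$ through separate copies of the old carrier. The dimension is multiplied by $2N\le\rho^{-5}$.

The likelihood of $b$ is proportional to $\prod_i(1+\rho b\psi_{i1}\psi_{i2})$. The new pair is therefore a carrier, with
\begin{equation}
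\tilde\varphi=\tanh S,\qquad S=\sum_i\operatorname{artanh}t_i,\qquad t_i=\rho\epsilon_i\varphi_{i1}\varphi_{i2}.
\end{equation}
Here $|t_i|\le\rho$. Define $r_i$ by $\dot t_i=2\kappa(t_i+r_i)$, that is,
\begin{equation}
2\kappa r_i=\rho\epsilon_i\big[(\dot\varphi_{i1}-\kappa\varphi_{i1})\varphi_{i2}+\varphi_{i1}(\dot\varphi_{i2}-\kappa\varphi_{i2})\big].
\end{equation}
The two summands are orthogonal, and $\E[\dot\varphi-\kappa\varphi]=\dot a-\kappa a=\kappa a$. Put $v=N\rho^2a^2$, which is at most $\rho^2$ on $[\sigma_*,2]$. The i.i.d.\ pairs $(t_i,r_i)$ satisfy
\begin{equation}\label{eq:mom}
N\E t_i=N\E t_i^2=N\E r_i=v,\qquad N\E r_i^2=\Delta^2v/2 .
\end{equation}

Let $S_0=\sum_it_i$, $S_1=\sum_ir_i$ and $Q=\sum_it_i^2(1+|r_i|)$. Expanding the moments and using \eqref{eq:mom} and $|t_i|\le\rho$, we obtain
\begin{equation}
v\le\E S_0^2\le v+v^2,\qquad
\E S_1^2\le\tfrac12\Delta^2v+v^2,\qquad
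\E S_0^4+\E Q^2\le C\rho^2v .
\end{equation}
Moreover, $|S-S_0|\le Q$ and $|\dot S/(2\kappa)-S-S_1|\le CQ$. The functions $\tanh x$ and $x/\cosh^2x$ are Lipschitz and differ from $x$ by at most $x^2$. Since $\dot{\tilde\varphi}=\dot S/\cosh^2S$, it follows that
\begin{equation}
|\tilde\varphi-S_0|\le Q+S_0^2,\qquad
\Big|\frac{\dot{\tilde\varphi}}{2\kappa}-S_0\Big|\le|S_1|+CQ+S_0^2 .
\end{equation}
Hence $\|\tilde\varphi\|_2=(1+O(\rho))\sqrt v$. As $v(\sigma_*)=(1+O(\rho^4))\rho^2$, the new carrier has the stated strength. Also, \eqref{eq:proj} applies to it with
\begin{equation}
\kappa_0=2\kappa,\qquad u=\Delta/\sqrt2+C_1\rho,
\end{equation}
where $C_1$ is absolute. Fix $C_2\ge10C_1$ large enough that $\Delta\le C_2\rho$ for $j=0$. For small $\rho$, this bound is preserved at every step. Each step multiplies the speed by $2(1+O(\rho))$, and there are $j\le1/\rho$ steps.
\end{IEEEproof}

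\subsection{Completing the Proof}
\emph{Step 1: parameters.} Apply Lemma~\ref{lem:base} with $\eta=\eps^5$. Let $\rho=\eta^{40}$, so that $DH^2\rho\le C\eta^5$. Choose $j$ with $1\le2^j\rho|I|<2$. The assumption on $|I|$ gives $j\le1/\rho$. Take the carrier of Lemma~\ref{lem:carrier} with $\sigma_*=\min I$, and define
\begin{equation}
\theta(\sigma)=H\sqrt{a(\sigma)/a(\sigma_*)} .
\end{equation}
The function $\log\theta$ decreases at rate $\kappa$, which is comparable to $1/(\rho|I|)$. Thus $\theta(\max I)\le H\eu^{-c/\rho}\le\rho$. The intervals
\begin{equation}
I_1=\{\sigma\in I:\eu^{-\rho}H\le\theta\le H\},\qquad
I_0=\{\sigma\in I:\eu^{-\rho}\eta\le\theta\le\eta\}
\end{equation}
have length at least $c\rho^2|I|$ and are in the required order.

\emph{Step 2: encoding one coordinate.} Let
\begin{equation}
N=\Big\lceil\frac{H^2}{\rho^2a(\sigma_*)}\Big\rceil\le\rho^{-5},\qquad
\rho_1=\frac H{\sqrt{Na(\sigma_*)}}\le\rho ,
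\end{equation}
so that $\theta^2=N\rho_1^2a$. Encode $b\in[-1,1]$ by drawing $N$ independent signs $B_i$ of mean $\rho_1b$ and sending each through a copy of the carrier. In this step, everything is conditioned on $b$.

The statistics $\psi_i=B_i\varphi_i$ are i.i.d.\ and bounded by $1$. They have mean $\rho_1ba$ and second moment $a$. Put
\begin{equation}
\zeta_\sigma=\frac1{\sqrt{Na}}\sum_i(\psi_i-\rho_1ba).
\end{equation}
Up to a term that does not depend on $b'$, the log-likelihood of $b'\in[-1,1]$ is
\begin{equation}\label{eq:LAN}
\sum_i\log(1+\rho_1b'\psi_i)=b'\theta(\theta b+\zeta_\sigma)-\frac{b'^2}2(1+O(\rho))\,\rho_1^2\sum_i\psi_i^2 .
\end{equation}
The variable $\rho_1^2\sum_i\psi_i^2$ has mean $\theta^2$ and variance at most $\rho^2\theta^2$.

The variance of $\zeta_{\sigma_*}$ is $1-O(\rho^2)$. The sum of the third absolute moments of its terms is at most $C/\sqrt{Na(\sigma_*)}\le C\rho$. The quantile coupling, with auxiliary randomization if needed, therefore gives a standard normal variable $Z'$ with $\E|\zeta_{\sigma_*}-Z'|\le C\rho$.

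The derivative of $\varphi/\|\varphi\|_2$ has norm $\Delta\kappa$. Hence, for every $\sigma\in I$,
\begin{equation}
\theta\,\|\zeta_\sigma-\zeta_{\sigma_*}\|_2\le\theta\int_{\sigma_*}^\sigma\Delta\kappa\le C\rho\,\theta\log\frac H\theta\le C\rho H .
\end{equation}
So the \emph{same} variable $Z'$ serves for every $\sigma\in I$. More precisely, the supremum over $b'$ of the absolute difference between \eqref{eq:LAN} and $b'\theta(\theta b+Z')-b'^2\theta^2/2$ has expectation at most $CH^2\rho$.

\emph{Step 3: encoding the switch.} Let $\mu_*,\nu_0,\nu_1$ be the laws obtained from $\bar\mu,\bar\nu_0,\bar\nu_1$ by encoding the $D$ coordinates independently. They are finitely supported, in dimension $n\le DN\rho^{-5j}$. Since $j\le C\log(1/(\eps|I|))$, the required bound on $n$ holds.

Let $\mathbf b\sim\bar\mu$ be the vector that is encoded. Step~2 gives a vector $\mathbf Z'\sim\gamma$ in $\R^D$, independent of $\mathbf b$ and of the codebooks. Define $A$ and $\lambda^0_s,\lambda^1_s$ as in Lemma~\ref{lem:base}, using the pair $(\mathbf b,\mathbf Z')$, and set $\lambda^0_0=\lambda^1_0=1$. Let $\mathcal L_\sigma(\mathbf b')$ be the sum of \eqref{eq:LAN} over the coordinates, and put
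\begin{equation}
\mathcal G_s(\mathbf b')=s\,\mathbf b'\cdot(s\mathbf b+\mathbf Z')-s^2|\mathbf b'|^2/2 .
\end{equation}
For $l=0,1$,
\begin{equation}\label{eq:two}
\Lambda^l_\sigma=\frac{\int\eu^{\mathcal L_\sigma}\dd\bar\nu_l}{\int\eu^{\mathcal L_\sigma}\dd\bar\mu},\qquad
\lambda^l_s=\frac{\int\eu^{\mathcal G_s}\dd\bar\nu_l}{\int\eu^{\mathcal G_s}\dd\bar\mu}.
\end{equation}
Take $s=\eta$ for $\sigma\in I_0$, $s=H$ for $\sigma\in I_1$, and $s=0$ for $\sigma=\max I$. In each case, $|\theta(\sigma)-s|\le\rho H$. With suprema over $[-1,1]^D$, we have $\E\sup|\mathcal G_\theta-\mathcal G_s|\le CDH|\theta-s|$. Step~2 and \eqref{eq:two} now give
\begin{equation}
\E|\log\Lambda^l_\sigma-\log\lambda^l_s|\le2\,\E\sup|\mathcal L_\sigma-\mathcal G_s|\le CDH^2\rho\le C\eta^5 .
\end{equation}
Because $\eta^{1/4}=\eps^{5/4}$, Lemma~\ref{lem:base} and Markov's inequality imply \eqref{eq:S0} and \eqref{eq:S1} for small $\eps$. Finally, \eqref{eq:S2} follows from \eqref{eq:TV} and $(1-\Lambda)^+\le|\log\Lambda|$. \hfill$\blacksquare$

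\section{Proof of the Upper Bound in Theorem~\ref{thm:const}}\label{app:upper}
By continuity in $\sigma$, it suffices to bound the maximum over a finite set of levels, uniformly in that set. We may also assume that $\mu$ and $\nu$ are finitely supported. Indeed, under finer and finer quantization of the inputs, the finitely many likelihood ratios converge a.s., and Fatou's lemma applies.

Put $s=1/\sigma=\eu^\tau$. For a finite measure $\pi$, let
\begin{equation}
L^\pi_s(x,z)=\int\eu^{-|z-s(x'-x)|^2/2}\,\pi(\dd x').
\end{equation}
Then $\Lambda_\sigma=L^\nu_s(X,Z)/L^\mu_s(X,Z)$. Let $R=R(z)=C_0(|z|+\sqrt n)$, where $C_0\ge4$ is a large absolute constant. Split $L^\nu_s=L^{\rm near}_s+L^{\rm far}_s$ according to whether $s|x'-x|\le R$ or not.

\begin{lem}\label{lem:far}
For every $z$ and every $\lambda\ge1$,
\begin{equation}
\mu\Big\{x:\sup_{s>0}\frac{L^{\rm far}_s(x,z)}{L^\mu_s(x,z)}>3\lambda\Big\}\le\frac C\lambda .
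\end{equation}
\end{lem}
\begin{IEEEproof}
Consider the measures $\pi(\dd x',\dd x'')$ with first marginal $\nu$ and second marginal $\pi_2\le\lambda\mu$. The product $\nu\otimes\mu$ is one of them. Choose one that minimizes $\int r\,\dd\pi$, where $r=|x'-x''|$.

Call an atom $x$ of $\mu$ \emph{full} if $\pi_2(\{x\})=\lambda\mu(\{x\})$. The full atoms have $\mu$-measure at most $1/\lambda$. Let $x$ be any other atom. Then $r\le|x'-x|$ on $\supp(\pi)$, since otherwise moving some mass from $x''$ to $x$ would lower the cost.

Put $w=s(x'-x)$ and consider the pairs with $|w|>R$. If $sr|w|\le1/4$, then $|z-s(x''-x)|^2\le|z-w|^2+1$. Such pairs contribute at most $\eu^{1/2}L^{\pi_2}_s\le2\lambda L^\mu_s$ to $L_s^{\rm far}$.

Let $L^{\rm rem}_s$ be the contribution of the remaining pairs, all of which have $r>0$. Suppose that $2^j\le s<2^{j+1}$, and let $Q$ be the dyadic cube of side $2^{-j}$ that contains $x$. With $h(t)=\max\{t,1/(8t)\}$, these pairs satisfy
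\begin{equation}
|w|\ge\max\big\{R,\ h(2^jr),\ 2^j\operatorname{dist}(x',Q)\big\},\qquad
\eu^{-|z-w|^2/2}\le\eu^{-|w|^2/4}.
\end{equation}
Also, $L^\mu_s\ge\mu(Q)\,\eu^{-(|z|+2\sqrt n)^2/2}$. The $\mu$-integral of $\sup_sL^{\rm rem}_s/L^\mu_s$ over the atoms that are not full is therefore at most
\begin{equation}
\eu^{(|z|+2\sqrt n)^2/2-R^2/12}\int_{r>0}\ \sum_{j\in\mathbb Z}\eu^{-h(2^jr)^2/12}\sum_{Q\text{ of side }2^{-j}}\eu^{-4^j\operatorname{dist}(x',Q)^2/12}\ \dd\pi .
\end{equation}
The sum over $Q$ is at most $C^n$, and $\sum_j\eu^{-h(2^jr)^2/12}\le C$. For large $C_0$, the whole expression is at most $C$. Markov's inequality completes the proof.
\end{IEEEproof}

Let $(B_t)$ be a Brownian motion in $\R^n$ independent of $X$. Then $Z_\tau=\eu^{-\tau}B_{\eu^{2\tau}}$ is a stationary Ornstein--Uhlenbeck process.

\begin{lem}\label{lem:hit}
Let $A\subset\R^n$ be a Borel set and let $T:A\to\R$ be a Borel function with finitely many values. Suppose that a closed set $E\subset\R\times\R^n$ contains $[T(z),T(z)+R(z)^{-2}]\times\{z\}$ for all $z\in A$. Then
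\begin{equation}
\gamma(A)\le C\log(n+1)\ \PP[(\tau,Z_\tau)\in E\text{ for some }\tau].
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $w_\tau(z)=R(z)^2$ on the given segments and $w_\tau(z)=0$ elsewhere. Put $S=\int w_\tau(Z_\tau)\,\dd\tau$. Then $\E S=\gamma(A)$, and $E$ is hit whenever $S>0$. By the Cauchy--Schwarz inequality, it suffices to prove that $\E S^2\le C\log(n+1)\gamma(A)$.

Let $\mathcal N=-\sum_i\partial_i^2+z\cdot\nabla$ on $L^2(\gamma)$. Its eigenvalues are $0,1,2,\dots$, and its kernel consists of the constants. Let $\hat w_\omega$ be the Fourier transform of $w_\tau$ in $\tau$. Then
\begin{align}
\E S^2&=\iint\langle w_\tau,\eu^{-|\tau-\tau'|\mathcal N}w_{\tau'}\rangle\,\dd\tau\,\dd\tau'
=\gamma(A)^2+\frac1{2\pi}\int\Big\langle\hat w_\omega,\frac{2\mathcal N}{\mathcal N^2+\omega^2}\hat w_\omega\Big\rangle\dd\omega\notag\\
&\le\gamma(A)+C\int\big\langle\hat w_\omega,(1+\mathcal N+|\omega|)^{-1}\hat w_\omega\big\rangle\,\dd\omega .
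\end{align}
We have $|\hat w_\omega(z)|\le\mathbf 1_A(z)\min\{1,2R(z)^2/|\omega|\}$. The range $|\omega|\le n$ thus contributes at most $C\log(n+1)\gamma(A)$.

Expanding $\int|2\nabla f-zf|^2\dd\gamma\ge0$ and integrating by parts gives $\mathcal N\ge|z|^2/4-n/2$ as quadratic forms. For $|\omega|>n$, it follows that $1+\mathcal N+|\omega|\ge cR(z)^2$. Inversion reverses this order. So the range $|\omega|>n$ contributes at most
\begin{equation}
C\int_A\int_\R R^{-2}\min\{1,4R^4/\omega^2\}\,\dd\omega\,\dd\gamma\le C\gamma(A),
\end{equation}
as required.
\end{IEEEproof}

We now treat the near part. With $w=\eu^\tau(x'-x)$,
\begin{equation}
\frac{\dd}{\dd\tau}\Big(-\frac{|z-w|^2}2\Big)=z\cdot w-|w|^2 .
\end{equation}
This is always at most $|z|^2/4$, and it is at least $-CR^2$ while $|w|\le\eu R$. Therefore, if $L^{\rm near}>\lambda L^\mu$ at time $\tau$, then $L^\nu\ge c\lambda L^\mu$ throughout $[\tau,\tau+R^{-2}]$.

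For each $x$, let $A$ be the set of $z$ for which $L^{\rm near}>\lambda L^\mu$ at one of the finitely many levels, and let $T(z)$ be the first such $\tau$. Apply Lemma~\ref{lem:hit} with $E=\{(\tau,z):L^\nu_{\eu^\tau}(x,z)\ge c\lambda L^\mu_{\eu^\tau}(x,z)\}$, and integrate over $x$. This gives
\begin{equation}\label{eq:last}
\PP\Big[\max_s\frac{L^{\rm near}_s}{L^\mu_s}(X,Z)>\lambda\Big]\le C\log(n+1)\ \PP\Big[\sup_\tau\frac{L^\nu_{\eu^\tau}}{L^\mu_{\eu^\tau}}(X,Z_\tau)\ge c\lambda\Big].
\end{equation}
By the Cameron--Martin formula, the ratio on the right is the likelihood ratio of $\nu$ against $\mu$ for the path $(tX+B_t)_{t\le\eu^{2\tau}}$. It is thus a nonnegative continuous martingale of mean one. By Ville's inequality, the probability on the right of \eqref{eq:last} is at most $1/(c\lambda)$.

Together with Lemma~\ref{lem:far}, this shows that $\PP[\max_\sigma\Lambda_\sigma>4\lambda]\le C\log(n+1)/\lambda$ for $\lambda\ge1$. The bound is trivial for $\lambda<1$. \hfill$\blacksquare$

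\end{document}
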